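# Minimizing Control without Aligned Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong deep feedback control (Strong-DFC) trains a network by reducing the feedback needed to hold its output at the label. Its main guarantee (Meulemans et al., 2022a) requires the feedback weights to span the row space of the network Jacobian on every sample, which fixed weights generally cannot do in a nonlinear network. We remove this requirement without changing the weight update. First, we show that feedback misalignment affects descent only through its product with the mismatch between the layers' Gram matrices, and we find the sharp threshold for descent. When the Gram matrices agree, as in every fully plastic recurrent network, learning with a leak-free controller is exact gradient descent on a convex quadratic. Second, we prove global convergence in deep nonlinear networks that contain a low-dimensional linear pathway, including residual networks with any initial weights and almost any hidden feedback weights. This result needs no alignment, stability, small leak or slow plasticity. It covers arbitrary labels with a neuron count that is optimal up to a term independent of the number of samples.

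## 1 Introduction

Backpropagation assigns credit through error signals that leave neural activity untouched and travel along exact copies of the forward weights. Cortical feedback appears to have neither property. Strong-DFC (Meulemans et al., 2022a), which builds on deep feedback control (Meulemans et al., 2021), offers an alternative. A controller pushes the output to the label, and each synapse learns from the feedback that its neuron receives. The main theorem on Strong-DFC identifies this local update with the negative gradient of the amount of control. It assumes a stable network, a vanishing controller leak, and a *column space condition* that ties the feedback weights to the network Jacobian.

The least-control principle (Meulemans et al., 2022b) extends that theorem to general equilibrium systems, and de Haan et al. (2026) adapt the principle to multiplicative control. Meulemans et al. (2022b) also bound the gradient error near an optimal control, and treat a finite leak under stricter conditions on the feedback. Their Theorem 2 retains the column space condition, however. They point out that direct linear feedback cannot meet it on several samples, because the Jacobian depends on the sample and the feedback weights do not. We know of no convergence proof for Strong-DFC in this setting.

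Guarantees exist for neighboring methods. Gilra and Gerstner (2017) use a Lyapunov function from adaptive control (Narendra and Annaswamy, 1989) for one recurrent layer whose readout is matched to its feedback. Feedback alignment (Lillicrap et al., 2016), in which errors do not alter activity, has been analyzed in linear networks (Girotti et al., 2021) and wide two-layer networks (Song et al., 2021).

Here, we analyze Strong-DFC with one fixed feedback matrix shared by all samples. Theorem 1 extends the original gradient theorem to misaligned feedback and finite leak, and gives a sharp criterion for descent. Theorem 2 solves the learning dynamics when all layers have the same Gram matrix. Theorem 3, our main result, shows that the control and the training loss both converge to zero in a class of deep nonlinear networks, even if the update is at times an ascent direction.

## 2 Background

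We use a model that covers layered and recurrent networks. Populations $i=1,\dots,L$ have states $v_i\in\mathbb R^{n_i}$, stacked into $v$, with

$$\tau_v\dot v_i=-v_i+c_i(v,x)+W_i\,a_i(v,x)+Q_iu. \tag{1}$$

Here $x\in\mathbb R^{n_0}$ is the input, $a_i$ the presynaptic activity and $c_i$ a non-plastic drive. The feedback weights $Q_i$, stacked into $Q$, are fixed. Meulemans et al. (2022a) take $c_i=0$, $a_1=x$ and $a_i=\phi(v_{i-1})$.

The control $u\in\mathbb R^m$ is generated from the error $e=y-o(v)$ between the label and the output:

$$u=u^{\rm int}+ke,\qquad \tau_u\dot u^{\rm int}=e-\alpha u^{\rm int},\qquad k,\alpha\ge0 .$$

At a steady state, $e=\tilde\alpha u$ with $\tilde\alpha=\alpha/(1+k\alpha)$.

For samples $(x^b,y^b)$, $b=1,\dots,B$, let $U$ and $R_i$ have columns $u^b$ and $a_i^b$. The amount of control and the Strong-DFC update are

$$\mathcal H=\tfrac12\|QU\|_F^2,\qquad \Delta_i=\eta_i\,Q_iUR_i^T , \tag{2}$$

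with learning rates $\eta_i>0$. The update is local, since at equilibrium $Q_iu$ is the difference between $v_i$ and its forward drive. Gradients refer to the inner product $\langle X,Y\rangle_\eta=\sum_i\eta_i^{-1}\operatorname{tr}(X_i^TY_i)$. Unsubscripted norms are Euclidean or spectral.

Let $F$ stack the drives $c_i+W_ia_i$. The network Jacobian $J^b=\partial_vo\,(I-\partial_vF)^{-1}$ is the sensitivity of the output to an input added to $v$, at the steady state of sample $b$. We call the steady states *regular* if $a_i,c_i,o$ are $C^1$ and the matrices $I-\partial_vF$, $J^bQ$ and $J^bQ+\tilde\alpha I$ are invertible. For integral control and fast neurons, a steady state is *stable* if all eigenvalues of $J^bQ+\alpha I$ have positive real part.

Theorem 1 of Meulemans et al. (2022a) states that $\Delta=-\nabla\mathcal H$ in a stable feedforward network if $\alpha\to0$, $J^bQ$ is invertible, and $\operatorname{col}Q=\operatorname{row}J^b$ for every $b$.

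## 3 Reducing control with misaligned feedback

We measure the violation of the column space condition by $\theta$, the largest principal angle between $\operatorname{col}Q$ and any of the spaces $\operatorname{row}J^b$. With $\Pi$ the orthogonal projector onto $\operatorname{col}Q$,

$$\cos\theta=\min_b\ \min\{\|\Pi g\|:g\in\operatorname{row}J^b,\ \|g\|=1\}.$$

Regularity implies $\theta<\pi/2$. We also define the Gram matrices, their largest norm, and a measure of the leak:

$$K_i=\eta_iR_i^TR_i,\qquad \kappa=\max_i\|K_i\|,\qquad \ell=\max_b\|\tilde\alpha\,Q(J^bQ+\tilde\alpha I)^{-1}Q^+\|,$$

where $Q^+$ is the pseudoinverse. Let $\dot{\mathcal H}=\langle\nabla\mathcal H,\Delta\rangle_\eta$. An exact gradient update would give $\dot{\mathcal H}=-\|\Delta\|_\eta^2$. The next theorem bounds the deviation from this value (full proof in App. A.1).

**Theorem 1.** *Consider regular steady states. For any symmetric $B\times B$ matrix $K$, put $\delta=\max_i\|K_i-K\|$. Then*

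$$\big|\dot{\mathcal H}+\|\Delta\|_\eta^2\big|\le 2\big(\ell\kappa+(1+\ell)\,\delta\tan\theta\big)\,\mathcal H, \tag{3}$$

$$\dot{\mathcal H}\le-2\Big(\lambda_{\min}(K)-\ell\|K\|-\frac{(1+\ell)\,\delta}{\cos\theta}\Big)\mathcal H. \tag{4}$$

*For $\alpha=0$, the following also hold.*

*(a) If $\theta=0$, then $\Delta=-\nabla\mathcal H$.*

*(b) If Condition 1 holds and $\mathcal H>0$, then $\dot{\mathcal H}<0$.*

*(c) Condition 1 is sharp. For all $0<\theta<\pi/2$ and $\cos\theta\le\rho<1$, some stable network with these values of $\theta$ and $\rho$ has $\mathcal H>0$ and $\dot{\mathcal H}=2(\rho/\cos\theta-1)\mathcal H\ge0$.*

**Condition 1.** The Gram mismatch
$$\rho=\inf_{K\succ0}\ \frac{\max_i\|K_i-K\|}{\lambda_{\min}(K)}$$
is smaller than $\cos\theta$.

**Two routes to descent.** Part (a) recovers the original theorem. Without leak, the error in (3) is the product $2\delta\tan\theta\,\mathcal H$. It vanishes if the feedback is aligned, and it also vanishes if the layers agree on the similarities between samples. The second route exists because $Q$ is shared across samples, the very feature that obstructs the first.

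If all $K_i$ have spectrum in $[\mu,\kappa]$ with $\mu>0$, then $\rho\le(\kappa-\mu)/(\kappa+\mu)$, the constant familiar from Wielandt's inequality. If some $K_i$ is singular, Condition 1 fails, but (3) still applies.

**Matched Gram matrices make learning convex.** If the Gram matrices agree at initialization, they continue to agree, and the whole trajectory can be computed (App. A.2).

**Theorem 2.** *Let $\alpha=0$ and let $Q$ have full column rank. Suppose that the weights $W^0$ have steady states $(v^b,u_0^b)$ with $K_1=\dots=K_L=K$. Consider the affine space of weights*
$$W_i(Z)=W_i^0+\eta_iQ_iZR_i^T,\qquad Z\in\mathbb R^{m\times B}.$$
*At $W(Z)$, the same activities $v^b$ are steady states, with controls $U_0-ZK$. On this branch, $\mathcal H$ is a convex quadratic, and $\Delta$ is exactly its negative gradient within the affine space. The iteration $W\leftarrow W+\Delta$ gives*
$$U_t=U_0(I-K)^t .$$
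*If $\|K\|<2$, then $\mathcal H$ converges geometrically to its minimum on this space. The minimum is zero if $K\succ0$.*

**Recurrent networks need no column space condition.** A network whose input and recurrent weights are all plastic is the case $L=1$, $a_1=(\phi(v),x)$. The matching hypothesis then holds automatically. This is the unconstrained recurrent network with direct linear feedback of Meulemans et al. (2022b, Sec. 3.1.1), for which Theorem 2 gives an exact gradient interpretation on any number of samples. Theorem 2 does not assert that the branch remains stable. The next section avoids this issue altogether.

The theorem draws on two earlier observations. In reservoir computing, a low-rank change of recurrent weights is equivalent to a readout that is fed back into the network (Sussillo and Abbott, 2009). In linear predictive coding networks, whose feedback is symmetric, equalizing activity overlaps across layers cancels interference (Oliviers et al., 2026).

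## 4 Global convergence of deep networks with fixed feedback

By Theorem 1(c), $\mathcal H$ need not decrease in a layered network. We therefore look for another quantity that does. We take instantaneous neurons, as in the stability analysis of Meulemans et al. (2022a), and allow fixed skip connections $S_i$:

$$v_1=W_1a_1+Q_1u,\qquad v_i=S_iv_{i-1}+W_ia_i+Q_iu\quad(2\le i\le L). \tag{5}$$

Here $a_1=x$ and $a_i=\phi_{i-1}(v_{i-1})$, where each neuron has its own Lipschitz activation. The output is $f(W,x,u)=v_L\in\mathbb R^m$. The training loss is measured without control:
$$\mathcal L(W)=\tfrac12\sum_b\|y^b-f(W,x^b,0)\|^2 .$$

Starting from $W^0$, learning stays in the affine space
$$\mathcal M=\{W:\ W_i=W_i^0+Q_iA_i\text{ for some matrices }A_i\}.$$
Let $z(x)$ list the coordinates of $a_1,\dots,a_L$ that depend neither on $u$ nor on $W\in\mathcal M$. They include $x$ and the rates of first-layer neurons that receive no feedback. We call the labels *realizable* if $y^b=\Theta z(x^b)$ for some matrix $\Theta$ and all $b$. Every labeling is realizable if the inputs are linearly independent. Proposition 5 handles general inputs.

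**Two learning schemes.** The *steady-state scheme* picks at step $t$ any steady state for each sample, stable or not. It then sets $W^{t+1}=W^t+\gamma_t\Delta$, where $\gamma_t=1/\max(1,\kappa_t)$ is the usual step-size cap of a delta rule.

The *always-on scheme* runs the controller and plasticity together:

$$\tau_u\dot u^b=y^b-f(W,x^b,u^b)-\alpha u^b,\qquad \dot W=\Delta . \tag{6}$$

Here $\tau_u>0$, and $\mathcal H$ and $\Delta$ are given by (2) with the instantaneous controls. Time is divided into windows of any fixed length $T>0$, and each window presents a subset of the samples. A sample that is not presented has $u^b=0$. Controllers start at zero, and between windows each is either kept or reset to zero. For some $p$, every sample appears in any $p$ consecutive windows. This includes full-batch learning and cyclic presentation of single samples.

**Theorem 3.** *Assume Condition 2. Fix any leak $\alpha\ge0$, any learning rates $\eta_i>0$ and any matrix $\Theta$. Define $W^*$ by (8) and put $D=\|W^0-W^*\|_\eta^2$.*

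*(a) Suppose $y^b=\Theta z(x^b)$ for all $b$. For any $k\ge0$, every infinite run of the steady-state scheme has bounded weights and satisfies*
$$\sum_t\gamma_t\mathcal H_t\le D/2,\qquad \sum_t\mathcal H_t<\infty,\qquad\sum_t\mathcal L(W^t)<\infty .$$

*(b) For arbitrary labels, the always-on scheme has a unique solution for all time, and*
$$\frac1t\int_0^t\mathcal H\,ds\le\frac{D}{2t}+\frac12\sum_b\|y^b-\Theta z(x^b)\|^2 .$$

*(c) Suppose $y^b=\Theta z(x^b)$ for all $b$. Then the always-on scheme stays bounded and satisfies*
$$\int_0^\infty\mathcal H\,dt\le D/4,\qquad \mathcal H(t)\to0,\qquad \mathcal L(W(t))\to0 .$$

**Condition 2 (linear relay).** Each $Q_i$ has rank $m$, and $Q_L$ is symmetric positive definite, for instance $Q_L=I$. There are matrices $P_1,\dots,P_L$ and $C_2,\dots,C_L$, with $P_L=Q_L^T$ and $P_iQ_i=Q_i^TQ_i$, such that

$$P_{i-1}v_{i-1}=P_iS_iv_{i-1}+C_ia_i\qquad(2\le i\le L) \tag{7}$$

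holds for all $W\in\mathcal M$, $x$ and $u$.

To define $W^*$, put $C_1=0$. Since $z$ consists of coordinates of the $a_i$, there are constant matrices $\Theta_i$ with $\sum_i\Theta_ia_i=Q_L^T\Theta z$. Set

$$W_i^*=W_i^0+Q_i(Q_i^TQ_i)^{-1}\big(C_i+\Theta_i-P_iW_i^0\big). \tag{8}$$

**The update points towards a solution.** The proof (App. B.1) rests on an exact identity. For realizable labels and $\alpha=0$, steady states at any $W\in\mathcal M$ satisfy
$$\langle\Delta,W^*-W\rangle_\eta=2\mathcal H .$$
The negative gradient of a convex quadratic with minimum zero at $W^*$ obeys the same identity. Here it holds in a deep nonlinear network, at any distance from $W^*$, and it involves no Jacobian.

**Networks with a linear relay.** Condition 2 asks that $m$ linear functions of each hidden state be recoverable downstream. The matrices $P_i$ and $C_i$ appear only in the analysis, and the forward weights need not implement them.

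**Proposition 4.** *Let $Q_L$ be symmetric positive definite. Condition 2 holds in each of the following cases.*

*(a) Residual networks. The hidden layers have width $n$, $S_i=I$ for $1<i<L$, $S_L=0$, and $\phi_{L-1}$ is the identity. The matrix $[Q_1\,\cdots\,Q_{L-1}]$ has full column rank.*

*(b) Networks without skip connections in which each hidden layer contains $m$ linear neurons with linearly independent feedback rows.*

*(c) Networks without skip connections in which each hidden layer contains $m$ disjoint ON/OFF pairs. The neurons of a pair have opposite rows in $W_i^0$ and in $Q_i$, and share an activation with $\sigma(s)-\sigma(-s)=s$, such as ReLU, softplus or GELU. The ON neurons have linearly independent feedback rows.*

*All remaining activations, initial weights and feedback weights are arbitrary.*

In (a), almost every choice of hidden feedback qualifies once $n\ge m(L-1)$. Case (c) uses the layered architecture of Meulemans et al. (2022a). The pairing is borrowed from the looks-linear initialization of Balduzzi et al. (2017), but only $2m$ neurons per layer need it.

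**Arbitrary labels need almost no extra neurons.** A set of neurons without feedback makes every labeling realizable.

**Proposition 5.** *(a) Let the inputs be distinct, have last coordinate $1$, and span $\mathbb R^{n_0}$. Suppose that $B-n_0$ first-layer neurons receive no feedback and share a non-polynomial real-analytic activation. For almost all of their incoming weights, every labeling is realizable.*

*(b) If $n_0+\dots+n_{L-1}<B$, then for any $Q$ and $W^0$ and almost all labels, no $W\in\mathcal M$ has zero loss.*

With Proposition 4(b), Strong-DFC therefore fits every labeling using $n_0+\dots+n_{L-1}=B+m(L-1)$ neurons, whereas fixed feedback requires at least $B$. The guarantee persists when further neurons are added, whatever their feedback weights.

**The relay cannot simply be dropped.** Stability and realizability alone do not ensure convergence.

**Proposition 6.** *There is a network with one tanh hidden neuron, $Q_1=Q_2=1$, and two linearly independent inputs, with the following properties. Zero loss is attainable in $\mathcal M$. Yet from an open set of initial weights, the steady-state scheme has unique stable steady states and $\mathcal H_t>1$ at every step.*

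## 5 Discussion

The column space condition makes the Strong-DFC update a gradient, but minimizing control does not depend on it. Agreement between the layers' Gram matrices is enough for descent, and a linear relay is enough for global convergence. With a relay and always-on plasticity, the control loop may even start out unstable.

Our results have limits. They concern the update (2) of the original theorem. The simulations of Meulemans et al. (2022a) also use a variant with a nonlinear postsynaptic factor, along with noise and learned feedback, none of which we analyze. Theorem 3 assumes instantaneous neurons, and part (a) presupposes that steady states exist. Its comparison class is linear in fixed features, so it does not show that the learned features improve generalization. Whether a similar guarantee holds for a finite neural time constant remains open.

## A Proofs for Section 3

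### A.1 Proof of Theorem 1

The idea is that, without leak, the feedback input is the orthogonal projection of the true error signal onto $\operatorname{col}Q$. The missing part is orthogonal to the feedback input of every sample, so a Gram matrix common to all layers cannot detect it.

Write $\psi^b=Qu^b$ and $\Psi=QU$, so that $\|\Psi\|_F^2=2\mathcal H$. Let $G$ have columns
$$g^b=J^{bT}(J^bQ+\tilde\alpha I)^{-T}Q^T\psi^b .$$
A subscript $i$ selects the rows of population $i$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The first formula below is the gradient formula of Meulemans et al. (2022a), rederived for model (1).

**Lemma S1.** *We have $d\mathcal H=-\sum_i\langle G_i,dW_iR_i\rangle$. Moreover, with $N=G-\Pi G$,*
$$\|\Pi G-\Psi\|_F\le\ell\|\Psi\|_F,\qquad \|G\|_F\le\frac{1+\ell}{\cos\theta}\|\Psi\|_F,\qquad \|N\|_F\le(1+\ell)\tan\theta\,\|\Psi\|_F .$$

*Proof.* Fix a sample and drop its index. By regularity, the implicit function theorem applies to $v=F+Qu$ and $y-o(v)=\tilde\alpha u$. Let $\xi$ stack the vectors $dW_i\,a_i$. Differentiation gives $J(\xi+Q\,du)=-\tilde\alpha\,du$, that is,

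$$du=-(JQ+\tilde\alpha I)^{-1}J\xi. \tag{9}$$

Thus $\psi^TQ\,du=-g^T\xi$. Summing over samples gives the formula for $d\mathcal H$.

Since $\Pi=Q^{+T}Q^T$ and $\Pi\psi=\psi$,
$$\Pi g=Q^{+T}(JQ)^T(JQ+\tilde\alpha I)^{-T}Q^T\psi=\psi-\big[\tilde\alpha Q(JQ+\tilde\alpha I)^{-1}Q^+\big]^T\psi .$$
Hence $\|\Pi g-\psi\|\le\ell\|\psi\|$ and $\|\Pi g\|\le(1+\ell)\|\psi\|$. As $g\in\operatorname{row}J$, we have $\|g\|\le\|\Pi g\|/\cos\theta$. Pythagoras then gives $\|g-\Pi g\|\le\tan\theta\,\|\Pi g\|$. Squaring and summing over samples proves the three bounds. ∎

*Proof of Theorem 1.* Let $Y$ stack the blocks $\Delta_iR_i=\Psi_iK_i$. Then
$$-\dot{\mathcal H}=\langle G,Y\rangle,\qquad\langle\Psi,Y\rangle=\|\Delta\|_\eta^2,\qquad\|Y\|_F\le\kappa\|\Psi\|_F .$$
Write $Y=\Psi K+X$. The blocks of $X$ are $\Psi_i(K_i-K)$, so $\|X\|_F\le\delta\|\Psi\|_F$.

Every column of $\Psi K=QUK$ lies in $\operatorname{col}Q$, so $\langle N,\Psi K\rangle=0$. This gives two expressions:
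$$-\dot{\mathcal H}=\|\Delta\|_\eta^2+\langle\Pi G-\Psi,Y\rangle+\langle N,X\rangle,$$
$$-\dot{\mathcal H}=\langle\Psi,\Psi K\rangle+\langle\Pi G-\Psi,\Psi K\rangle+\langle G,X\rangle .$$
Cauchy–Schwarz and Lemma S1 turn the first into (3) and the second into (4).

Now let $\alpha=0$, so that $\ell=0$.

(a) If $\theta=0$, Lemma S1 gives $G=\Psi$. Hence $d\mathcal H=-\langle\Delta,dW\rangle_\eta$.

(b) Choose $K\succ0$ with $\delta<\lambda_{\min}(K)\cos\theta$ and apply (4).

(c) Put $q=\tan(\theta/2)\in(0,1)$ and $\eta_1=\eta_2=1$. Consider the scalar network $v_1=W_1x+qu$, $v_2=W_2v_1+u$, with output $v_2$ and
$$x=\sqrt{1+\rho},\qquad W_1=\frac{\sqrt{1-\rho}-q}{x},\qquad W_2=-q,\qquad y=1-q\sqrt{1-\rho}.$$
Its steady state has $u=1$ and $v_1=\sqrt{1-\rho}$. We have $Q=(q,1)^T$ and $J=(-q,1)$. Thus $JQ=1-q^2>0$, and the steady state is regular and stable. The angle between $Q$ and $J^T$ has cosine $(1-q^2)/(1+q^2)=\cos\theta$.

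The Gram matrices are $K_1=1+\rho$ and $K_2=1-\rho$. Their mismatch is $\inf_{K>0}(\rho+|K-1|)/K=\rho$. By (9), the derivative of $u$ along $\Delta$ is
$$\dot u=-\frac{-q^2(1+\rho)+(1-\rho)}{1-q^2}\,u=\Big(\frac{\rho}{\cos\theta}-1\Big)u .$$
Since $\mathcal H$ is proportional to $u^2$, the claim follows. ∎

### A.2 Proof of Theorem 2

Because $\eta_iR_i^TR_i=K$ for every $i$,
$$W_i(Z)R_i+Q_i(U_0-ZK)=W_i^0R_i+Q_iU_0 .$$
So the activities $v^b$ still solve the equilibrium equations, and their outputs still equal $y^b$. If $W(Z)=W(Z')$, multiplying by $R_i$ gives $Q(Z-Z')K=0$, hence $ZK=Z'K$. The branch is therefore well defined, and on it
$$\mathcal H=\tfrac12\|Q(U_0-ZK)\|_F^2 ,$$
which is a convex quadratic.

Let $U=U_0-ZK$. A tangent vector of the affine space has blocks $\Xi_i=\eta_iQ_iZ'R_i^T$, and $\Delta$ is the tangent vector with $Z'=U$. For any such $\Xi$,
$$\langle\Delta,\Xi\rangle_\eta=\sum_i\langle Q_iU,Q_iZ'K\rangle=\langle QU,QZ'K\rangle=-d\mathcal H[\Xi].$$
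This proves the gradient statement.

One update sends $Z$ to $Z+U$, and hence $U$ to $U(I-K)$. Let $\Pi_0$ be the orthogonal projector onto $\ker K$. If $\|K\|<2$, then $(I-K)^t\to\Pi_0$ geometrically. The limit is optimal, because for all $Z$
$$\|Q(U_0-ZK)\|_F\ge\|Q(U_0-ZK)\Pi_0\|_F=\|QU_0\Pi_0\|_F .$$
Finally, $\Pi_0=0$ if $K\succ0$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 3

We first show that the contributions of the layers telescope. We then use the distance to $W^*$ as a potential. That second step is classical for models linear in their parameters (Narendra and Annaswamy, 1989; Cesa-Bianchi et al., 1996; Gilra and Gerstner, 2017). The lemma makes it available in deep networks.

**Lemma S2.** *Under Condition 2, for all $W\in\mathcal M$, $x$ and $u$,*
$$\sum_i(Q_iu)^T(W_i^*-W_i)a_i=\|Qu\|^2+(Q_Lu)^T\big(\Theta z(x)-f(W,x,u)\big),$$
*where the $a_i$ are the activities of network (5) with weights $W$ and control $u$.*

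*Proof.* The columns of $W_i^*-W_i$ lie in $\operatorname{col}Q_i$, and $P_iQ_i=Q_i^TQ_i$. Hence
$$Q_i^T(W_i^*-W_i)=P_i(W_i^*-W_i).$$
By (8), $P_iW_i^*=C_i+\Theta_i$. By (5),
$$P_iW_ia_i=P_iv_i-P_iS_iv_{i-1}-Q_i^TQ_iu,$$
where terms containing $v_0$ are read as zero. Subtracting and using (7) gives
$$Q_i^T(W_i^*-W_i)a_i=P_{i-1}v_{i-1}-P_iv_i+\Theta_ia_i+Q_i^TQ_iu .$$
The sum over $i$ equals $-Q_L^Tv_L+Q_L^T\Theta z+Q^TQu$. Taking the inner product with $u$ proves the claim. ∎

Summing the lemma over samples yields

$$\langle\Delta,W^*-W\rangle_\eta=2\mathcal H+\sum_b(Q_Lu^b)^T\big(\Theta z(x^b)-f(W,x^b,u^b)\big). \tag{10}$$

*Proof of Theorem 3(a).* At a steady state, $\Theta z(x^b)-f(W,x^b,u^b)=\tilde\alpha u^b$. Since $Q_L\succ0$, the right side of (10) is at least $2\mathcal H$. Also,
$$\|\Delta\|_\eta^2=\sum_i\langle Q_iU,Q_iUK_i\rangle\le2\kappa\mathcal H .$$
Put $D_t=\|W^t-W^*\|_\eta^2$. Using $\gamma_t\kappa_t\le1$,
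$$D_{t+1}\le D_t-4\gamma_t\mathcal H_t+2\gamma_t^2\kappa_t\mathcal H_t\le D_t-2\gamma_t\mathcal H_t .$$
Thus the weights are bounded and $\sum_t\gamma_t\mathcal H_t\le D/2$.

On a bounded set of weights, $a_i$ and $f$ are bounded at $u=0$ and uniformly Lipschitz in $u$. As $Q$ has full column rank, there is a constant $c$ with $1/\gamma_t\le c(1+\mathcal H_t)$. Hence $\sum_t\mathcal H_t/(1+\mathcal H_t)<\infty$. This forces $\mathcal H_t\to0$, and then $\sum_t\mathcal H_t<\infty$.

Finally, for a constant $c'$,
$$\|y^b-f(W,x^b,0)\|\le\tilde\alpha\|u^b\|+\|f(W,x^b,u^b)-f(W,x^b,0)\|\le c'\|u^b\| .$$
So $\mathcal L(W^t)$ is at most a constant times $\mathcal H_t$, and is summable. ∎

*Proof of Theorem 3(b).* Within a window, the right side of (6) is locally Lipschitz and tangent to $\mathcal M$. Solutions thus exist locally, are unique, and stay in $\mathcal M$. Define
$$V=\tfrac12\|W-W^*\|_\eta^2+\tfrac{\tau_u}2\sum_bu^{bT}Q_Lu^b,\qquad V(0)=D/2 .$$
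Resets cannot increase $V$.

Within a window, the derivative of the first term is the negative of (10). Since $Q_L$ is symmetric, the derivative of the second term is
$$\sum_b(Q_Lu^b)^T\big(y^b-f(W,x^b,u^b)-\alpha u^b\big).$$
Samples that are not presented contribute zero to both. The network output cancels in the sum, leaving

$$\dot V=-2\mathcal H-\alpha\sum_bu^{bT}Q_Lu^b+\sum_b(Q_Lu^b)^T\big(y^b-\Theta z(x^b)\big). \tag{11}$$

Let $\varepsilon=\frac12\sum_b\|y^b-\Theta z(x^b)\|^2$. Since $\|Q_Lu\|\le\|Qu\|$, the last sum in (11) is at most $\mathcal H+\varepsilon$. Hence
$$V(t)+\int_0^t\mathcal H\,ds\le D/2+\varepsilon t .$$
The sublevel sets of $V$ are compact, so the solution exists for all time. Dropping $V(t)\ge0$ and dividing by $t$ gives the bound. ∎

*Proof of Theorem 3(c).* Now (11) gives $\dot V\le-2\mathcal H$. Thus $(W,U)$ stays in a compact convex set and $\int_0^\infty\mathcal H\,dt\le D/4$. In particular, $\int_0^\infty\|U\|_F^2\,dt<\infty$.

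Let $U^{(j)}(s)=U(jT+s)$ be the control in window $j$, extended continuously to $[0,T]$. On the compact set, the right side of (6) is bounded and Lipschitz. The functions $U^{(j)}$ and their derivatives are therefore bounded and Lipschitz, uniformly in $j$. By Arzelà–Ascoli, the sequence is precompact in $C^1[0,T]$. It tends to zero in $L^2$, so zero is its only limit point. Hence $U^{(j)}\to0$ in $C^1$.

It follows that $\mathcal H\to0$ and $\dot W\to0$. While sample $b$ is presented, (6) gives
$$\|y^b-f(W,x^b,0)\|\le\|\tau_u\dot u^b+\alpha u^b\|+\|f(W,x^b,u^b)-f(W,x^b,0)\|\to0 .$$
Every time lies within $pT$ of a presentation of sample $b$, and the change of $W$ over such an interval tends to zero. Since $f$ is Lipschitz on compact sets, $f(W(t),x^b,0)\to y^b$ for each $b$. Thus $\mathcal L(W(t))\to0$. ∎

### B.2 Proof of Proposition 4

In all three cases, each $Q_i$ has rank $m$. We take $P_L=Q_L^T$.

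(a) Full column rank provides a matrix $P$ with $PQ_i=Q_i^TQ_i$ for all $i<L$. Take $P_i=P$ and $C_i=0$ for $i<L$, and $C_L=P$. Both sides of (7) then equal $Pv_{i-1}$.

(b) For $i<L$, let $E_i$ select the $m$ linear neurons, and put $M_i=Q_i^TQ_i(E_iQ_i)^{-1}$. Take $P_i=C_{i+1}=M_iE_i$. Then $P_iQ_i=Q_i^TQ_i$, and (7) follows from $E_ia_{i+1}=E_iv_i$.

(c) Let $E_i$ select the ON neurons and $E_i'$ their partners. Opposite rows remain opposite throughout $\mathcal M$, so $E_i'v_i=-E_iv_i$. Hence $(E_i-E_i')a_{i+1}=E_iv_i$. With $M_i$ as in (b), take $P_i=M_iE_i$ and $C_{i+1}=M_i(E_i-E_i')$. ∎

### B.3 Proof of Proposition 5

(a) Leshno et al. (1993) prove that, for continuous non-polynomial $\sigma$, the functions $\xi\mapsto\sigma(w^T\xi+\beta)$ span a dense subspace of the continuous functions on any compact subset of Euclidean space. Apply this to the finite set of inputs, whose last coordinate supplies the bias. The vectors $(\sigma(w^Tx^b))_{b\le B}$ then span $\mathbb R^B$ as $w$ varies.

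Some $B-n_0$ of these vectors complete the $n_0$ independent rows of $[x^1\cdots x^B]$ to a basis. The determinant of the resulting matrix is real-analytic in the incoming weights and not identically zero. It is therefore nonzero almost everywhere. Wherever it is nonzero, the vectors $z(x^b)$ are linearly independent, and every labeling is realizable.

(b) The space $\mathcal M$ has dimension at most $m(n_0+\dots+n_{L-1})<mB$. The map $W\mapsto(f(W,x^b,0))_{b\le B}$ is locally Lipschitz. The image of $\mathcal M$ thus has measure zero in $\mathbb R^{mB}$. ∎

### B.4 Proof of Proposition 6

Take $f(W,x,u)=W_2\tanh(W_1x+u)+u$, with $\alpha=0$ and $\eta_1=\eta_2=1$. The data are
$$x^1=(1,0)^T,\quad y^1=1,\qquad x^2=(2,1)^T,\quad y^2=3 .$$
Write $s^b=W_1x^b$. The space $\mathcal M$ contains all weights, and the loss is zero at $W_2=4$, $s^b=\operatorname{artanh}(y^b/4)$.

We show that the region $s^1,s^2\ge10$, $|W_2-2|\le0.1$ is invariant. There $\partial_uf\ge1$, so each steady state exists, is unique and is stable. From $u^b=y^b-W_2\tanh(s^b+u^b)$ we get $|u^b|\le5.1$, and hence $\tanh(s^b+u^b)\in[0.999,1]$. Consequently
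$$u^1\in[-1.1,-0.89],\qquad u^2\in[0.9,1.11],\qquad \mathcal H=(u^1)^2+(u^2)^2>1 .$$

An update changes $s^1$ by $\gamma(u^1+2u^2)>0$ and $s^2$ by $\gamma(2u^1+5u^2)>0$. It changes $W_2$ by
$$\gamma\sum_bu^b\tanh(s^b+u^b)=\gamma(4-2W_2+\zeta),\qquad|\zeta|\le0.01 .$$
Since $\kappa\ge\|x^2\|^2=5$, we have $\gamma\le1/5$. The new value of $|W_2-2|$ is thus at most $0.1(1-2\gamma)+0.01\gamma\le0.1$. The region is invariant, and its interior is the required open set. ∎
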